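# RMF: Row-Majority Factorization and the Limits of Factorizing Momentum Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the remaining state of the SMMF optimizer, its one-bit sign matrix, can be removed by binary matrix factorization. Consider an $n\times m$ sign matrix with $n\le m$, factorized at rank $k$ with $k/n\to\alpha>0$. We show that RMF (Row-Majority Factorization), which replaces groups of rows by their majority vote, is asymptotically optimal in two settings, both for almost every matrix and in the worst case. 1) For $\alpha\ge1/3$, the least squared error per entry of non-negative integer factors is $\frac38(1-\alpha)$. 2) Among binary factors whose ordinary product is binary, RMF is optimal at $\alpha=1/d$ for every odd $d$, and within $0.003$ of optimal at every $\alpha$. For the Boolean product, we determine the error up to a constant factor. The second result rests on a sharp Khintchine inequality for bounded coefficients. The lower bounds apply to the sign matrix of SMMF under coordinate-wise symmetric gradient noise. They do not apply to products modulo two.

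## 1 Introduction

Adaptive optimizers such as Adam (Kingma and Ba 2014) keep two numbers for each weight. Adafactor (Shazeer and Stern 2018) replaces the second momentum by row and column statistics. SMMF (Park and Lee 2024) reshapes each tensor into a nearly square matrix and also factorizes the magnitudes of the first momentum, keeping only its signs in full.

However, the signs then dominate the state. For a $4096\times4096$ layer with 32-bit vectors, they take 97% of it. Park and Lee list this as their first limitation and suggest that Binary Matrix Factorization (BMF) could shrink the sign matrix while restoring most entries. Existing results do not settle how well this can work, since 1) BMF algorithms approximate the optimal error without determining its value, and 2) the available lower bounds are far from the known constructions. For a random square matrix at half rank, counting forces only 4.2% of the signs to be wrong.

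In this paper, we show that the correct figure under ordinary arithmetic is 18.75%. It is attained by RMF (Row-Majority Factorization), which groups rows at random and keeps one majority row per group. The construction is elementary, and our contribution is the matching lower bound. In the settings stated in the abstract, no choice of factors does asymptotically better on a typical matrix, whatever computation is spent on it. In particular, restoring 99% of the signs with a binary-valued product requires more than 97% of full rank.

The analysis has two steps. We first place all relevant products in a small family of linear subspaces. We then bound how well a section of the cube by a subspace can correlate with random signs.

## 2 Related Work

**Binary Matrix Factorization.** Shi, Wang, and Shi (2014), Kumar et al. (2019), and Velingker et al. (2023) give approximation algorithms for BMF. Parnas (2026) surveys the binary and Boolean ranks. Sakai and Ichikawa (2026) observe that the signs of trained weights resist low-rank compression, and relate this to Shannon's rate-distortion bound.

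**Rigidity and Resilience.** Let $h$ be the binary entropy, with $h^{-1}$ taking values in $[0,1/2]$. For a random square matrix, the counting argument of Valiant (1977) gives error at least $h^{-1}((1-\alpha)^2)$ for integer products. Hunter et al. (2025) prove that corank $s$ has probability $e^{-\Omega(sn)}$. For binary-valued products, a union bound then gives error $\Omega\big((1-\alpha)/\log\frac1{1-\alpha}\big)$ as $\alpha\to1$. Ferber, Luh, and McKinley (2019) show that lowering the rank of a slightly rectangular random sign matrix by one takes about $m/2$ flips.

**Khintchine Inequalities and Cube Sections.** For independent uniform signs $\xi_i$, König, Schütt, and Tomczak-Jaegermann (1999) prove
$$\mathbb E\Big|\sum_i a_i\xi_i\Big|\le\sqrt{2/\pi}\,\|a\|_2+(1-\sqrt{2/\pi})\|a\|_\infty .$$
We need a bound that is exact for every odd number of equal coefficients. We obtain one by combining the characteristic-function method of Haagerup (1981) with the classical Beurling–Selberg majorant of $|y|$ (Vaaler 1985; Littmann 2006). Our use of a decomposition of the identity follows the work of Ball (1989) and Barthe (1998) on volume and Gaussian mean width.

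The rigidity bounds above allow more general factors than ours, but they do not give the correct order of the BMF error near full rank. By using the non-negativity of the factors, we obtain both the order and the constant.

## 3 RMF (Row-Majority Factorization)

Let $S\in\{0,1\}^{n\times m}$ with $n\le m$, and put $N=nm$. Throughout, $n\to\infty$, $k\le n$, and $k/n\to\alpha\in(0,1]$. Algorithm 1 gives the procedure.

> **Algorithm 1: RMF.**
> **Input:** sign matrix $S$ and rank $k$.
> **Output:** $U\in\{0,1\}^{n\times k}$ and $V\in\{0,1\}^{k\times m}$.
> 1. Let $d$ be the largest odd integer with $d\le n/k$, and let $k_2=\lfloor(n-dk)/2\rfloor$.
> 2. Shuffle the rows. Form $k_2$ groups of size $d+2$ and $k-k_2$ groups of size $d$. At most one row is left over.
> 3. Set $U_{il}=1$ if row $i$ is in group $l$, and $U_{il}=0$ otherwise.
> 4. Set $V_{lj}$ to the majority of column $j$ within group $l$.

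### 3.1 Restoration Error

We distinguish three optimal errors at rank $k$.

- $E_{\rm bin}(S)$ is the least fraction of wrong entries over binary $U,V$ whose ordinary product $UV$ is binary.
- $E_{\rm int}(S)$ is the minimum of $\|S-UV\|_F^2/N$ over non-negative integer $U,V$.
- $E_{\rm or}(S)$ is the least fraction of wrong entries over Boolean products $\bigvee_l U_{il}V_{lj}$.

Clipping a product at one gives $E_{\rm or}\le E_{\rm int}\le E_{\rm bin}$. The standard Frobenius BMF objective, with binary factors and an unrestricted product, lies between $E_{\rm int}$ and $E_{\rm bin}$.

For $s\ge0$, define
$$\psi(s)=\frac2\pi\left(1+\int_0^{\pi/2}(1-\cos^s x)\frac{\cos x}{\sin^2x}\,dx\right).\tag{1}$$
This function is positive, increasing and concave. For $s>0$, integration by parts gives
$$\psi(s)=\frac{2s}\pi\int_0^{\pi/2}\cos^{s-1}x\,dx=\frac2{\sqrt\pi}\,\frac{\Gamma(s/2+1)}{\Gamma((s+1)/2)}.\tag{2}$$
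For odd $d$, Wallis' formula therefore yields
$$\psi(d)=d\binom{d-1}{(d-1)/2}2^{1-d}=\mathbb E|\xi_1+\dots+\xi_d|.$$
Let $\bar\psi$ interpolate $\psi$ linearly between consecutive odd integers, and set
$$D(\alpha)=\frac{1-\alpha\bar\psi(1/\alpha)}2,\qquad D_0(\alpha)=\frac{1-\alpha\psi(1/\alpha)}2.$$
Since $\psi(1)=1$ and $\psi(3)=3/2$, we have $D(\alpha)=\frac38(1-\alpha)$ on $[1/3,1]$.

**Theorem 3.1.** *Uniformly over all $S$, the expected fraction of wrong entries of RMF is at most $D(\alpha)+o(1)$. Hence $E_{\rm bin}(S)\le D(\alpha)+o(1)$* (proof in Appendix A).

### 3.2 Time and Memory Complexity of RMF

Compression and decompression take $O(N)$ time. The output consists of $V$ and one group label per row, which is $\alpha+o(1)$ bits per parameter.

## 4 Lower Bound Analysis

We say that a bound with an $o(1)$ term holds for *almost every* $S$ if, for each $\varepsilon>0$, it holds with slack $\varepsilon$ outside a fraction $e^{-\Omega(N)}$ of all matrices. The following observation connects this notion to SMMF.

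**Proposition 4.1.** *Run SMMF with coefficients $\beta_{1,\tau}<1$. Suppose that the square-matricized gradients $(G_1,\dots,G_t)$ have a joint density, and have the same law as $(\Sigma\odot G_1,\dots,\Sigma\odot G_t)$ for every fixed $\pm1$ matrix $\Sigma$. Then the sign matrix stored at step $t$ is uniformly distributed* (proof in Appendix B).

Independent centered Gaussian entries with arbitrary positive variances satisfy this assumption. Our main result is the following.

**Theorem 4.2.** *For almost every $S$:*

*(a) If $\alpha\ge1/3$, then $E_{\rm int}(S)$ and $E_{\rm bin}(S)$ both equal $\frac38(1-\alpha)+o(1)$.*

*(b) For every $\alpha\in(0,1]$, we have $E_{\rm bin}(S)\ge D_0(\alpha)-o(1)$.*

*Moreover, $0\le D(\alpha)-D_0(\alpha)\le1/384$ for $\alpha\le1/3$, and $D(1/d)=D_0(1/d)$ for every odd $d$* (proof in Appendix C).

Theorem 3.1 holds for every matrix, so Theorem 4.2 also determines the worst-case errors at the same ranks. Part (b) uses the following inequality.

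**Theorem 4.3.** *Let $\xi$ be uniform on $\{\pm1\}^p$.*

*(a) If $|a_i|\le1$ for all $i$, then $\mathbb E|\sum_i a_i\xi_i|\le\psi(\sum_i a_i^2)$.*

*(b) If $W\subseteq\mathbb R^p$ is a linear subspace of dimension at most $r$, where $r\ge1$, then*
$$\mathbb E\max_{b\in W\cap[-1,1]^p}\langle\xi,b\rangle\le r\,\psi(p/r).$$

*Equality holds in (a) for an odd number of coefficients all equal to one. It holds in (b) when $p/r$ is an odd integer and $W$ consists of the vectors that are constant on $r$ equal blocks* (proof in Appendix D).

Part (a) also gives an exact finite form of the $2/\pi$ theorem of Khot et al. (2007).

**Corollary 4.3.1.** *Let $d$ be odd, and let $q=\psi(d)/d$ be the degree-one Fourier coefficient of majority on $d$ bits. If $f:\{\pm1\}^p\to[-1,1]$ has $|\hat f(i)|\le q$ for all $i$, then $\sum_i\hat f(i)^2\le dq^2$, the value attained by that majority* (proof in Appendix D).

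Boolean products are not linear in either factor, so they need a separate argument.

**Theorem 4.4.** *For almost every $S$,*
$$E_{\rm or}(S)\ge\max\Big\{h^{-1}(1-\alpha),\ \frac{1-\alpha}{60}\Big\}-o(1)$$
(proof in Appendix E).

Together with Theorem 3.1, this shows that the Boolean error is also of order $1-\alpha$.

## 5 Numerical Comparison

Table 1 evaluates the formulas above. It reports no training experiment.

| $\alpha$ | Counting bound (square) | Lower bound on $E_{\rm or}$ | Lower bound on $E_{\rm bin}$ | RMF |
|---|---|---|---|---|
| 9/10 | 0.09 | 1.3 | **3.75** | **3.75** |
| 1/2 | 4.2 | 11.0 | **18.75** | **18.75** |
| 1/3 | 9.2 | 17.4 | **25.00** | **25.00** |
| 1/4 | 13.2 | 21.5 | 28.78 | 28.91 |
| 1/5 | 16.2 | 24.3 | **31.25** | **31.25** |

*Table 1: Limiting percentage of wrong signs. Bold entries match exactly. The counting bound concerns integer products.*

Two densely stored binary factors of a square matrix save memory only if $\alpha<1/2$. On almost every matrix, they then restore asymptotically at most 81.25% of the signs with a binary-valued product, and at most about 89% with a Boolean product.

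## 6 Limitations and Discussions

**Remaining Ranks.** For $\alpha<1/3$ with $1/\alpha$ not an odd integer, a gap of at most $1/384$ remains for $E_{\rm bin}$. We expect $D$ to be the correct value but have not proved it. We also do not determine $E_{\rm int}$ for $\alpha<1/3$, or the constant for $E_{\rm or}$.

**Arithmetic Modulo Two.** Our lower bounds do not extend to $\mathbb F_2$. Applying the $[7,4]$ Hamming code to groups of seven rows gives error $1/8$ on a random matrix at $\alpha=4/7$, whereas $D(4/7)=9/56$.

**Structured Signs and Training Loss.** A particular sign matrix may factorize much better than a typical one. Our results also concern restoration only, and an optimizer may tolerate many wrong signs.

## 7 Conclusion

On typical sign matrices, BMF under ordinary arithmetic cannot remove a substantial part of the state of SMMF while restoring nearly all signs. From one third of full rank upward, the asymptotic cost is $3m/8$ errors per unit of rank removed. Among binary-valued products, majority voting remains optimal at each rank $n/d$ with $d$ fixed and odd.

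## Appendix A. Proof of Theorem 3.1

*Proof.* Write the entries as $\pm1$, and fix a column with mean $\mu$. In a group of odd size $d$, the number of agreements with the majority minus the number of disagreements is the absolute value of the group sum.

The group sizes are bounded, since $\alpha>0$. Sampling with replacement therefore changes the law of a group by $O(1/n)$ in total variation. For independent signs with mean $\mu\in(-1,1)$, the likelihood ratio of the absolute sum $y$ against the unbiased case is
$$(1-\mu^2)^{d/2}\cosh(y\operatorname{artanh}\mu).$$
This is non-decreasing in $y$, so the expected absolute sum is at least $\psi(d)$. The same is clear for $|\mu|=1$.

Summing over groups, the expected excess of agreements in the column is at least
$$(k-k_2)\psi(d)+k_2\psi(d+2)-O(1)=k\bar\psi(n/k)-O(1).$$
Summing over columns proves the claim. The product is binary because the groups are disjoint. ∎

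## Appendix B. Proof of Proposition 4.1

*Proof.* SMMF computes $M_\tau=\beta_{1,\tau}\hat M_{\tau-1}+(1-\beta_{1,\tau})G_\tau$, with $\hat M_0=0$. The matrix $\hat M_\tau$ is $\operatorname{sign}(M_\tau)$ multiplied entrywise by a function of $|M_\tau|$.

Given the past, $G_\tau$ has a density, so $M_\tau$ almost surely has no zero entry. By induction, replacing every $G_\tau$ by $\Sigma\odot G_\tau$ replaces $M_t$ by $\Sigma\odot M_t$. The law of $\operatorname{sign}(M_t)$ is thus invariant under all sign changes, and so is uniform. ∎

## Appendix C. Proof of Theorem 4.2

*Proof.* Let $S$ be uniform, and let $B=UV$ attain $E_{\rm int}(S)$ or $E_{\rm bin}(S)$. Comparison with the zero matrix gives $\|S-B\|_F^2\le N$. Since $S-B$ has integer entries, $\sum_{ij}B_{ij}\le2N$.

Let $\mathbf 1$ be the all-ones matrix. Regard $\xi=2S-\mathbf 1$ and $b=2B-\mathbf 1$ as vectors in $\mathbb R^N$. Then $\|b\|\le3\sqrt N$, and
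$$\|S-B\|_F^2=\frac{N-Q(\xi,b)}2,\qquad Q(\xi,b)=\sum_i\Big(\xi_ib_i-\frac{b_i^2-1}2\Big).\tag{3}$$

By Lemma C.1, $b$ lies in one of $e^{o(N)}$ fixed subspaces $W$ of dimension at most $km+1$. Let $F_W(\xi)$ be the maximum of $Q(\xi,b)$ over admissible $b\in W$, omitting any $W$ with no admissible vector. In part (a), admissible means $b\in\{-1,1,3,\dots\}^N$ and $\|b\|\le3\sqrt N$. In part (b), it means $b\in\{\pm1\}^N$. Lemma C.2 and Theorem 4.3(b) give, respectively,
$$\mathbb EF_W\le\Big(\frac{1+3\alpha}4+o(1)\Big)N,\qquad \mathbb EF_W\le\big(\alpha\psi(1/\alpha)+o(1)\big)N.$$

We now use convex concentration (Boucheron, Lugosi, and Massart 2013, Theorem 6.10). It states that a convex, Euclidean $L$-Lipschitz function of independent $[0,1]$ variables exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$. As a function of $S$, $F_W$ is convex and $6\sqrt N$-Lipschitz. Hence
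$$\Pr(F_W>\mathbb EF_W+\varepsilon N)\le e^{-\varepsilon^2N/72}.$$
A union bound over $W$, together with (3), proves both lower bounds. Theorem 3.1 gives the upper bound in (a).

It remains to compare $D$ and $D_0$. They agree at $\alpha=1/d$ by definition, and $D\ge D_0$ by concavity. From (1) and $|\ln\cos x|\le\sin^2x/(2\cos x)$, we obtain for $s\ge3$
$$|\psi''(s)|\le\frac1{2\pi}\int_0^{\pi/2}\cos^2x\sin^2x\,dx=\frac1{32}.$$
Linear interpolation on an interval of length two thus loses at most $1/64$. Multiplying by $\alpha/2\le1/6$ gives $1/384$. ∎

**Lemma C.1.** *There is a family of $\exp(O(N^{3/4}\log N))$ linear subspaces of $\mathbb R^{n\times m}$, each of dimension at most $km+1$, with the following property. If $B=UV$ has non-negative integer factors of inner dimension $k$ and $\sum_{ij}B_{ij}\le2N$, then some member contains $2B-\mathbf 1$.*

*Proof.* Write $B=\sum_lu_lv_l^\top$. For each $l$, record whichever of $u_l,v_l$ has the smaller $\ell_1$ norm. Non-negativity gives $\sum_l\|u_l\|_1\|v_l\|_1\le2N$. By Cauchy–Schwarz, the recorded vectors have total mass at most $L=\sqrt{2kN}$. There are at most $2^k(km+1)^L$ records, and $k\le\sqrt N$.

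For a given record, let each unrecorded vector range over all real values. This defines a subspace of dimension at most $km$ that contains $B$. Adjoin $\mathbf 1$ to it. ∎

**Lemma C.2.** *Let $W\subseteq\mathbb R^p$ be a linear subspace of dimension $r$, and let $\xi$ be uniform on $\{\pm1\}^p$. Then*
$$\mathbb E\sup_{b\in W\cap\{-1,1,3,\dots\}^p}Q(\xi,b)\le\frac{p+3r}4.$$

*Proof.* Let $P$ be the orthogonal projection onto $W$. Since $\langle\xi,b\rangle=\langle P\xi,b\rangle$, we have $Q(\xi,b)\le\sum_i\phi((P\xi)_i)$, where
$$\phi(y)=\max_{c\in\{-1,1,3,\dots\}}\Big(yc-\frac{c^2-1}2\Big)=|y|+2\sum_{j\ge1}(y-2j)_+.$$

Fix $i$ and put $\theta=P_{ii}\in[0,1]$. Then $(P\xi)_i=\theta\xi_i+R$, where $R$ is a weighted sum of the other signs. From $P^2=P$,
$$\mathbb ER^2=\theta(1-\theta),\qquad \mathbb ER^4\le3\theta^2(1-\theta)^2.$$
Since $\operatorname{tr}P=r$, it suffices to prove
$$\mathbb E\phi(\theta\xi_i+R)\le\theta+\frac{1-\theta}4.\tag{4}$$
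This is clear for $\theta=0$. Otherwise, condition on $z=|R|$ and average over the signs of $R$ and $\xi_i$. The result is $\max(\theta,z)+T$, where
$$T=\frac12\sum_{j\ge1}\big[(z+\theta-2j)_++(z-\theta-2j)_+\big].$$

*Case $\theta\le4/7$.* The first breakpoint of $T$ in $z$ is $2-\theta\ge5\theta/2$. Consecutive breakpoints differ by $2\theta$ or $2-2\theta$, both at least $\theta$. The midpoint inequality for convex functions gives
$$T\le\frac12\sum_{j\ge0}\big(z-2\theta-(j+\tfrac12)\theta\big)_+\le\frac{(z-2\theta)_+^2}{4\theta}.$$
Since $\theta+z^2/(4\theta)=z+(z-2\theta)^2/(4\theta)$, it follows that $\max(\theta,z)+T\le\theta+z^2/(4\theta)$. Taking expectations gives (4).

*Case $\theta>4/7$.* Substituting $x=2z/(3\theta)$ into $(x-1)^2(x^2+2x+4)\ge0$ gives
$$(z-\theta)_+\le\frac{z^2}{9\theta}+\frac{4z^4}{81\theta^3}.$$
As $(1-\theta)/\theta\le3/4$, the right side has expectation at most $\frac29(1-\theta)$.

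For fixed $z$, the term $T$ is non-decreasing in $\theta$, so we may bound it at $\theta=1$. Using $(z-c)_+\le27z^4/(256c^3)$,
$$T\le\frac{27z^4}{512}\Big(1+2\sum_{j\ge1}(2j+1)^{-3}\Big)\le\frac{27z^4}{512}\cdot\frac98.$$
Since $\theta^2(1-\theta)\le4/27$, we get $\mathbb ET\le\frac{27}{1024}(1-\theta)$. Finally, $\frac29+\frac{27}{1024}<\frac14$, which proves (4). ∎

## Appendix D. Proof of Theorem 4.3

*Proof of (a).* By symmetry, assume $0\le a_i\le1$. Put $X=\sum_i a_i\xi_i$ and
$$\varphi(x)=\mathbb E\cos(xX)=\prod_i\cos(a_ix).$$
For $0<x<\pi/2$, we have
$$|\varphi(\pi-x)|\le\varphi(x),\qquad \varphi(x)\ge(\cos x)^{\sum_i a_i^2}.\tag{5}$$
The first inequality follows from $a_ix\le a_i(\pi-x)\le\pi-a_ix$. The second follows from the product formula for the cosine and $1-a^2u\ge(1-u)^{a^2}$ for $a,u\in[0,1]$.

Let $\omega$ be the function in Lemma D.1. Direct differentiation gives, on $(0,\pi/2)$,
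$$\omega(\pi-x)=\Big(\frac x{\sin x}\Big)'\ge0,\qquad \omega(x)-\omega(\pi-x)=\frac{\pi\cos x}{\sin^2x}.$$
In particular, $\int_0^{\pi/2}\omega(\pi-x)\,dx=\pi/2-1$. Apply Lemma D.1 to $X$, take expectations, and fold the integral at $\pi/2$. The first inequality in (5) gives
$$\begin{aligned}\mathbb E|X|&\le\frac4{\pi^2}+\frac2{\pi^2}\int_0^{\pi/2}\big[(1-\varphi(x))\,\omega(x)+(1+\varphi(x))\,\omega(\pi-x)\big]dx\\&=\frac2\pi+\frac2\pi\int_0^{\pi/2}(1-\varphi(x))\frac{\cos x}{\sin^2x}\,dx.\end{aligned}$$
The second inequality in (5), with definition (1), finishes the proof. ∎

*Proof of (b).* By (2), $r\psi(p/r)$ increases with $r$. We may therefore assume $\dim W=r\ge1$. Write $W=\{(\langle v_i,x\rangle)_i:x\in\mathbb R^r\}$, where the $v_i$ span $\mathbb R^r$.

Following Kiefer and Wolfowitz (1960), choose weights $w_i\ge0$ with $\sum_i w_i=r$ that maximize $\det\sum_i w_iv_iv_i^\top$. After a change of basis, this matrix is the identity. Moving $w$ toward $re_i$ changes the log-determinant at rate $r\|v_i\|^2-r$. Optimality thus gives $\|v_i\|\le1$ for every $i$.

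Put $a_{ij}=\langle v_i,v_j\rangle$ and $s_i=\sum_ja_{ij}^2$. Then $|a_{ij}|\le1$ and $\sum_iw_is_i=\sum_j\|v_j\|^2\le p$. Every $b\in W$ satisfies $b_j=\sum_iw_ia_{ij}b_i$. For $b\in W\cap[-1,1]^p$, it follows that
$$\langle\xi,b\rangle\le\sum_iw_i\Big|\sum_ja_{ij}\xi_j\Big|.$$
By part (a) and the concavity and monotonicity of $\psi$, the right side has expectation at most $\sum_iw_i\psi(s_i)\le r\psi(p/r)$.

Both equality statements follow from $\psi(d)=\mathbb E|\xi_1+\dots+\xi_d|$ for odd $d$. ∎

*Proof of Corollary 4.3.1.* Put $a_i=\hat f(i)/q$ and $s=\sum_i a_i^2$. Then
$$qs=\mathbb E\Big[f(\xi)\sum_i a_i\xi_i\Big]\le\psi(s).$$
By (2), $\psi(s)/s$ is strictly decreasing, and it equals $q$ at $s=d$. Hence $s\le d$. ∎

**Lemma D.1.** *Let $\omega(x)=-\frac{d}{dx}\frac{\pi-x}{\sin x}$ on $(0,\pi)$. For every real $y$,*
$$|y|\le\mathcal M(y):=\frac4{\pi^2}+\frac2{\pi^2}\int_0^\pi(1-\cos yx)\,\omega(x)\,dx.$$

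*Proof.* Both sides are even and continuous, so assume $y>0$. Integration by parts gives
$$\mathcal M(y)=\frac2{\pi^2}\big(1+\cos\pi y+yI(y)\big),\qquad I(y)=\int_0^\pi\frac{(\pi-x)\sin yx}{\sin x}\,dx.$$
Moreover,
$$I(y+2)-I(y)=2\int_0^\pi(\pi-x)\cos((y+1)x)\,dx=\frac{2(1+\cos\pi y)}{(y+1)^2}.$$
The function $(\pi-x)/\sin x-\pi/x$ is bounded. The Riemann–Lebesgue lemma and the Dirichlet integral therefore give $I(y)\to\pi^2/2$ as $y\to\infty$. Summing the recurrence yields
$$\mathcal M(y)-y=\frac2{\pi^2}(1+\cos\pi y)\Big(1-2y\sum_{j\ge0}\frac1{(y+2j+1)^2}\Big).$$
By convexity, $2\sum_j(y+2j+1)^{-2}\le\int_0^\infty(y+u)^{-2}du=1/y$. The right side is thus non-negative. ∎

## Appendix E. Proof of Theorem 4.4

*Proof.* A Boolean product $B$ is a union of $k$ rectangles $I_l\times J_l$. Fix $\gamma\in(0,1/2)$. We first isolate the dense parts of these rectangles, by an iteration in the style of the regularity lemma.

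Maintain a set $\Lambda$ of selected rectangles, initially empty, with union $K$. Partition the rows into classes according to membership in the selected row sets, and do the same for the columns. For every $l$, let $R_l$ be the union of the row classes in which $I_l$ has density at least $\gamma$. Define $C_l$ from $J_l$ in the same way. Put $K^+=\bigcup_lR_l\times C_l$. Then $K\subseteq K^+$, and both sets are unions of class blocks.

Suppose that $|K^+\setminus K|>\gamma N$. For each block of $K^+\setminus K$, select one $l$ such that $R_l\times C_l$ contains it. That rectangle covers at least a $\gamma^2$ fraction of the block, so $K$ grows by at least $\gamma^3N$. Recompute the classes and repeat. The process stops within $\gamma^{-3}$ rounds, with $|\Lambda|$ bounded in terms of $\gamma$ and $|K^+\setminus K|\le\gamma N$.

Put $I_l'=I_l\setminus R_l$ and $J_l'=J_l\setminus C_l$. These sets have sizes at most $\gamma n$ and $\gamma m$. Call the selected rectangles, together with all $R_l,C_l,I_l',J_l'$, the *template* of $B$. Given the selected rectangles, each $R_l$ and $C_l$ has boundedly many possibilities. Hence there are at most $2^{2h(\gamma)N+o(N)}$ templates.

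Fix a template and write $\kappa=|K^+|/N$. On $K$, the product equals one. On the $p=(1-\kappa)N$ cells outside $K^+$, it is a union of some of the sets
$$I_l'\times\{j\}\quad(j\in C_l\cup J_l'),\qquad \{i\}\times J_l'\quad(i\in R_l),$$
restricted to those cells. Since $(m-|R_l|)(m-|C_l|)\ge0$ and $|R_l||C_l|\le\kappa N$, we have $|R_l|+|C_l|\le m(1+\kappa)$. The number $g$ of these sets therefore satisfies
$$g\le km(1+\kappa+\gamma).$$

The number of errors of any product with this template is at least the number of zeros of $S$ in $K$, plus the distance outside $K^+$ from $S$ to the unions of these $g$ sets. Let $\Delta\le p/2$ be the expectation of that distance. The sum changes by at most one when an entry of $S$ changes. McDiarmid's inequality and a union bound show that, with probability $1-e^{-\Omega(N)}$, every product has error fraction at least
$$\frac{\kappa-\gamma}2+\frac\Delta N-\sqrt{h(\gamma)},\tag{6}$$
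where $\kappa$ and $\Delta$ belong to its template.

The first bound of Lemma E.1 gives
$$\frac\kappa2+\frac\Delta N\ge\frac\kappa2+\frac{1-\kappa-(k/n)(1+\kappa+\gamma)}{60}\ge\frac{1-k/n-\gamma}{60}.$$

For the entropy bound, put $\rho=1-2\Delta/p$, or $\rho=0$ if $p=0$. Then $\kappa/2+\Delta/N=(1-(1-\kappa)\rho)/2$. The function $c(\rho)=1-h((1-\rho)/2)$ is a power series in $\rho^2$ with non-negative coefficients and no constant term. The second bound of Lemma E.1 thus gives
$$c((1-\kappa)\rho)\le(1-\kappa)^2c(\rho)\le(1-\kappa)\frac gN\le\frac kn(1+\gamma).$$
Substituting these two estimates into (6) and taking $\gamma$ small proves the theorem. ∎

**Lemma E.1.** *Fix $g$ subsets of $p\ge1$ cells. Let $\Delta$ be the expected Hamming distance from a uniform $s\in\{0,1\}^p$ to the nearest union of these subsets, with the empty union allowed. Then*
$$\Delta\ge\frac{p-g}{60},\qquad p\big(1-h(\Delta/p)\big)\le g.$$

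*Proof.* For each $s$, fix a nearest union $B$ and indicators $x_1,\dots,x_g$ of the subsets used. Let $e_i=\Pr(B_i\ne s_i)$, so that $\sum_i e_i=\Delta$. For any set $Y$ of cells, the Shannon entropy of $B_Y$ satisfies
$$H(B_Y)\ge|Y|-H(s_Y\mid B_Y)\ge\sum_{i\in Y}(1-h(e_i)).\tag{7}$$
Taking all cells, and using $H(B)\le g$ and the concavity of $h$, proves the second bound.

Call a cell *good* if $e_i\le1/60$. At least $p-60\Delta$ cells are good. Let $g_1$ count the subsets containing exactly one good cell, and let $g_2$ count those containing at least two. Let $Y$ consist of the good cells lying in no subset of the first kind. There are at most $|Y|+g_1$ good cells.

The vector $B_Y$ is determined by the indicators of the second kind. If subset $l$ contains distinct good cells $i,j$, then
$$\Pr(x_l=1)\le\Pr(B_i=B_j=1)\le\tfrac14+e_i+e_j\le\tfrac{17}{60}.$$
By (7), $(1-h(1/60))|Y|\le h(17/60)\,g_2$. Since $h(1/60)<0.123$ and $h(17/60)<0.861$, we obtain $|Y|\le g_2$. Hence $p-60\Delta\le g_1+g_2\le g$. ∎
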